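# Exact minimax risk for error variance in high-dimensional regression with Gaussian design

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We find the exact asymptotic minimax mean squared error for the error variance in a linear model with Gaussian covariates of known covariance, when $p/n\to\tau\in(0,\infty)$. The coefficient vector ranges over an arbitrary bounded set, enlarged by a distance that tends to zero more slowly than $n^{-1/4}$. The errors have variance in $[\sigma_1^2,\sigma_0^2]$ and kurtosis at most $\kappa$, where $\kappa\geqslant3$. Suppose that the minimax risk for estimating the coefficients under normal errors tends to $m$ whenever the error variance tends to $\sigma_0^2$. Then $n$ times the minimax risk for the error variance tends to
$$(\kappa-1)\sigma_0^4+2\tau(\sigma_0^2+m)^2-2m^2 .$$
Sparsity, or any other structure, therefore helps in variance estimation only through its effect on prediction. The proof rests on an identity for the posterior variance of the error variance, which needs no independence or symmetry of the prior. The optimal estimator is obtained by a minimax argument and is not claimed to be computationally efficient.

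*Some key words*: Brown's identity; Efficiency bound; High dimension; Minimax risk; Prediction error; Variance estimation.

## 1. INTRODUCTION

When the number of covariates is fixed, not knowing the regression coefficients costs nothing, to first order, in estimating the error variance. When that number is comparable to the sample size there is a cost, and it depends on what is known about the coefficients.

We study the model
$$y_i=x_i^{\mathrm T}\beta+\varepsilon_i\quad(i=1,\ldots,n),\tag{1}$$
where the pairs $(x_i,\varepsilon_i)$ are independent and identically distributed, $\beta\in\mathbb R^p$, and $\varepsilon_i$ is independent of $x_i$ with mean zero and variance $\sigma^2$. In matrix form, $Y=X\beta+\varepsilon$.

For very sparse $\beta$, the estimators of Fan et al. (2012) and Sun & Zhang (2012) do as well as if $\beta$ were known. Dicker (2014), Dicker & Erdogdu (2016) and Janson et al. (2017) dispense with sparsity, at the price of a variance that grows with $\|\beta\|$. Bayati et al. (2013) built an estimator from lasso residuals, and Bellec (2023) extended it to convex penalties and proved root-$n$ consistency. Liu et al. (2020) sought one estimator for both sparse and nonsparse models. They constructed it from ridge regression, allowed nonnormal errors with four moments, and found conditions under which it improves on the classical estimator. They also compared six methods numerically over a range of sparsity rates.

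These comparisons raise the question of how small the mean squared error can be for a given structure of $\beta$. Verzelen & Gassiat (2018) obtained minimax rates. However, with known covariance and $p/n$ bounded, the rate is $n^{-1}$ whatever the sparsity, so methods differ only in the constant. Existing efficiency results concern other regimes, such as very sparse models (Janková & van de Geer, 2018) or parametric priors with $p\ll n^{2/3}$ (Lee & Deb, 2026). To our knowledge the constant has not been determined even when a fixed proportion of the coefficients is zero.

In this paper we determine the constant for Gaussian covariates with known covariance. The result covers every bounded set of coefficient vectors, subject to a vanishing enlargement of the set and a continuity condition on its minimax prediction risk. The constant is a quadratic function of that risk. One estimator attains it for any finite list of sets, without knowledge of the error distribution. All proofs are in the Supplementary Material, which follows § 4.

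## 2. ESTIMATION

Write $\theta=(\beta,s)$, and let $E_\theta$ denote expectation under (1) with $N(0,s)$ errors. For a nonempty set $\Theta_n\subset\mathbb R^p$, define
$$m_n(s)=\inf_{\hat\beta}\sup_{\beta\in\Theta_n}E_{(\beta,s)}\|\hat\beta-\beta\|^2,\qquad \Theta_n^+=\{\beta:\operatorname{dist}(\beta,\Theta_n)\leqslant\delta_n\}.$$
Under Assumption 2 below, $s+m_n(s)$ is the minimax error of a fitted linear predictor at a new observation.

Fix $0<\sigma_1<\sigma_0$. Let $\mathcal F_\kappa$ be the class of error distributions with mean zero, variance $\sigma^2\in[\sigma_1^2,\sigma_0^2]$ and $E(\varepsilon_1^4)\leqslant\kappa\sigma^4$. Put
$$\Gamma(s,m)=2\tau(s+m)^2-2m^2 .$$

*Assumption* 1. The ratio $p/n$ tends to $\tau\in(0,\infty)$.

*Assumption* 2. The covariates are distributed as $N(0,I_p)$.

*Assumption* 3. The norms of the vectors in $\Theta_n$ are bounded uniformly in $n$. Also $\delta_n\to0$ and $n^{1/4}\delta_n\to\infty$.

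*Assumption* 4. There is a number $m$ such that $m_n(s_n)\to m$ whenever $s_n\to\sigma_0^2$.

*Remark* 1. Any known nonsingular covariance $\Sigma$ reduces to Assumption 2 on replacing $\beta$ by $\Sigma^{1/2}\beta$. No convexity or symmetry is required of $\Theta_n$. Assumption 4 asks that the prediction risk converge and have no jump at $\sigma_0^2$. The functions $m_n$ are bounded and nondecreasing. By Helly's theorem, every subsequence therefore has a further subsequence along which Assumption 4 holds for all but countably many $\sigma_0^2$.

**THEOREM 1.** *Suppose that Assumptions 1–4 hold.*

(i) *For every $\kappa\geqslant3$,*
$$\lim_{n\to\infty}\ \inf_{\hat\sigma^2}\ \sup_{\beta\in\Theta_n^+,\,F\in\mathcal F_\kappa}nE(\hat\sigma^2-\sigma^2)^2=(\kappa-1)\sigma_0^4+\Gamma(\sigma_0^2,m),\tag{2}$$
*where $F$ is the error distribution. For $\kappa=3$ the limit is unchanged if $F$ is restricted to be normal.*

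(ii) *Let $\Theta_{n1},\ldots,\Theta_{nk}$, with $k$ fixed, satisfy Assumptions 3 and 4 with limits $m^{(1)},\ldots,m^{(k)}$. There is a single estimator such that, for every $j$ and every $\kappa\geqslant3$,*
$$nE(\hat\sigma^2-\sigma^2)^2\leqslant\operatorname{var}(\varepsilon_1^2)+\Gamma(\sigma_0^2,m^{(j)})+o(1)$$
*uniformly over $\beta\in\Theta_{nj}^+$ and $F\in\mathcal F_\kappa$.*

*Remark* 2. If $\beta$ were known, $\|\varepsilon\|^2/n$ would have normalized risk $\operatorname{var}(\varepsilon_1^2)$. Thus $\Gamma$ is the cost of not knowing $\beta$. When $\tau<1$, least squares shows that $m\leqslant\tau\sigma_0^2/(1-\tau)$. It follows that for every $\tau$ the function $\Gamma(\sigma_0^2,\cdot)$ is strictly increasing on $[0,m]$. At $m=\tau\sigma_0^2/(1-\tau)$ and $\kappa=3$, the limit (2) is the classical value $2\sigma_0^4/(1-\tau)$.

*Remark* 3. The exponent $1/4$ in Assumption 3 cannot be improved. If $\Theta_n=\{0\}$ and $\delta_n=o(n^{-1/4})$, then $\|Y\|^2/n$ attains $(\kappa-1)\sigma_0^4$, which is below (2).

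The same scale governs the estimator of Liu et al. (2020) when $\tau>1$. As their ridge parameter $\eta$ tends to zero, the numerator and denominator of the centring term in their Theorem 1 are both of order $\eta$. Under Assumption 2 the ratio is asymptotic to $(1-1/\tau)\|\beta\|^2$. Their uncentred limit then requires $\|\beta\|=o(n^{-1/4})$, and not only $n^{1/2}\eta\|\beta\|^2\to0$.

Both bounds in (2) come from one identity for normal errors. Let $\Pi$ be a prior on
$$\mathcal P_n=\{(\beta,s):\|\beta\|\leqslant L,\ L^{-1}\leqslant s\leqslant L\},$$
with $L$ fixed. Let $f$ be the marginal density of $Y$ given $X$, and let $H=-\nabla_Y^2\log f$. Call $\Pi$ *regular* if $E\|H\|_{\mathrm F}^2\leqslant n\log n$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Lemma 1 shows that every prior becomes regular after a shift of $s$ by at most $2L/\log n$.

Write $\langle\cdot\rangle$ for posterior expectation. Define the normalized Bayes risk for $s$ and the risk function of the posterior mean of $\beta$ by
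$$B(\Pi)=nE(s-\langle s\rangle)^2,\qquad r(\theta)=E_\theta\|\langle\beta\rangle-\beta\|^2 .$$
With $G=XX^{\mathrm T}/n$, set
$$q=\frac1{s+r(\theta)},\qquad\gamma=\frac pn-1+2sq,\qquad D=\gamma I_n-G,$$
$$\xi=\frac{Y-X\beta}{s},\qquad\chi=\frac{\xi^{\mathrm T}D\xi-\operatorname{tr}(D)/s}{nq^2}.$$

**THEOREM 2.** *Suppose that Assumptions 1 and 2 hold and that the errors are normal. For every sequence of regular priors on $\mathcal P_n$,*
$$B(\Pi)+nE(\langle\chi\rangle^2)=E[2s^2+\Gamma\{s,r(\theta)\}]+o(1).\tag{3}$$

*Remark* 4. Identity (3) is an analogue of the identity of Brown (1971) for a normal mean. Dropping its nonnegative second term bounds the Bayes risk of every regular prior, which leads to the upper bound in (2). The variable $\chi$ is a multiple of the score for increasing $s$ while decreasing the isotropic spread of $\beta$. Its posterior mean is negligible when the prior is smooth in these two directions, which leads to the lower bound.

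## 3. EXAMPLES

We now evaluate (2) in three cases. The numbers are computed from formulae and are not simulated.

First let $\Theta_n=\{\beta:\|\beta\|^2\leqslant\rho\}$. Ridge regression is asymptotically minimax for $\beta$ (Dicker, 2016), and $m$ is the positive solution of
$$\frac1m=\frac1\rho+\frac1{\tau(\sigma_0^2+m)}.\tag{4}$$
For normal errors with $\tau=2$, $\sigma_0^2=1$ and $\rho=3$, we get $m=2$, and the limit (2) is 30. The moment estimator of Dicker (2014) has limiting variance 84 on the boundary of this ball.

Next let $\Theta_n$ consist of the vectors in the same ball with at most $k_n=o(n)$ nonzero entries. Then $m=0$, and the limit is $(\kappa-1+2\tau)\sigma_0^4$. In the numerical example this is 6, against 2 for known $\beta$. The oracle variance of the sparse methods therefore cannot survive perturbations of $\beta$ whose norm is of larger order than $n^{-1/4}$.

Between these cases lie vectors with a fixed proportion of zeros, like those in the simulations of Liu et al. (2020). Let $\pi$ be a distribution with bounded support. Let $I_\pi(\lambda)$ be the mutual information between $b\sim\pi$ and $\lambda^{1/2}b+z$, where $z$ is an independent standard normal variable. Define
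$$\Phi(s,x)=\tau I_\pi\left\{\frac1{\tau(s+x)}\right\}+\frac12\log\left(1+\frac xs\right)-\frac{x}{2(s+x)}.$$

**COROLLARY 1.** *Suppose that Assumptions 1–3 hold. Let $\Theta_n$ be the set of permutations of a vector $p^{-1/2}b$, where the entries of $b$ are uniformly bounded and their empirical distribution converges to $\pi$. If $\Phi(\sigma_0^2,\cdot)$ has a unique minimizer $m_\pi$ on $[0,\infty)$, then Assumption 4 and (2) hold with $m=m_\pi$. If $\pi$ has second moment $\rho>0$, this limit is strictly smaller than the limit for the ball $\|\beta\|^2\leqslant\rho$.*

## 4. DISCUSSION

Under Assumptions 1–4, the minimax constants for prediction and for variance estimation determine each other. An exact prediction risk for a structured class thus yields an exact efficiency bound for the error variance.

The lower bound remains valid in larger models, including those with unknown covariance or nonnormal covariates. The upper bound uses Assumption 2 throughout, and an unknown covariance can make the problem much harder (Verzelen & Gassiat, 2018; Kong & Valiant, 2018). We do not determine the constant for kurtosis bounds below three, or the sets for which (2) can be attained in polynomial time.

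## SUPPLEMENTARY MATERIAL

### S1. *Preliminaries*

Errors are normal unless stated otherwise. We take $L$ large enough that all priors below lie in $\mathcal P_n$. The letter $C$ denotes constants that do not depend on $n$ or on the prior.

We use the following form of the minimax theorem (Le Cam, 1986, Ch. 2). In a dominated model with squared error loss and a bounded target, the minimax risk is the supremum of the Bayes risks of finitely supported priors. The same holds after a bounded function of the parameter is subtracted from the loss.

Let $u=-\nabla_Y\log f=\langle\xi\rangle$ and $U=\|u\|^2$. Put $J(\Pi)=E(U)$ and $h(\Pi)=-E(\log f)$. Let $\Pi_t$ be the law of $(\beta,s+t)$ under $\Pi$.

**LEMMA 1.** (i) *We have $\mathrm dh(\Pi_t)/\mathrm dt=J(\Pi_t)/2$, and $J(\Pi_t)$ is nonincreasing in $t$. The set of $t\geqslant0$ for which $\Pi_t$ is not regular has Lebesgue measure at most $L/\log n$.*

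(ii) *For any coupling of $(\beta,s)\sim\Pi$ and $(\beta',s')\sim\Pi'$,*
$$|h(\Pi)-h(\Pi')|\leqslant L^{1/2}n\{E\|\beta-\beta'\|^2+E(\sqrt s-\sqrt{s'})^2\}^{1/2}.$$

*Proof.* Given $X$, the density $f$ solves $\partial_tf=\Delta_Yf/2$. The classical identities for this equation give $\mathrm dh/\mathrm dt=J/2$ and $\mathrm dJ/\mathrm dt=-E\|H\|_{\mathrm F}^2$ (Villani, 2000). Since $0\leqslant J\leqslant E\|\xi\|^2\leqslant Ln$, part (i) follows.

Part (ii) is a continuity property of the kind studied by Polyanskiy & Wu (2016). Generate $Y$ and $Y'$ from the same $X$ and the same standardized errors. Then $Y_\lambda=(1-\lambda)Y+\lambda Y'$ follows the model under a prior on $\mathcal P_n$. The derivative of its conditional entropy in $\lambda$ is $E\{u_\lambda^{\mathrm T}(Y'-Y)\}$. Apply the Cauchy–Schwarz inequality and $J\leqslant Ln$. ∎

Let $\theta_0\sim\Pi$ generate the data, and let $\theta_1,\theta_2,\ldots$ be independent posterior draws. Given the data, $\theta_0,\theta_1,\ldots$ are independent and identically distributed, so their labels may be permuted inside expectations. This device, and the use of a small perturbation to force concentration, are standard in high-dimensional Bayesian inference (Barbier & Macris, 2019).

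A subscript $a$ denotes evaluation at $\theta_a$. Define
$$R_a=Y-X\beta_a=s_a\xi_a,\quad P_{ab}=\xi_a^{\mathrm T}\xi_b,\quad\psi_a=P_{aa}-\frac n{s_a},\quad\psi_a'=\xi_a^{\mathrm T}G\xi_a-\frac{\operatorname{tr}G}{s_a}.$$
Let $K$ and $S$ be the posterior covariance matrices of $\xi$ and $\beta$. Then $H=\langle1/s\rangle I_n-K$.

We use three pieces of notation:

- $Z=O_2(a_n)$ means that $\|Z\|_{L^2}\leqslant a_nn^{o(1)}$.
- $Z=O_\infty(a_n)$ means that the same bound holds in $L^k$ for every fixed $k$.
- $Z\approx Z'$ means that both are $O_\infty(1)$ and $E|Z-Z'|=O(n^{-c})$ for some $c>0$.

By interpolation, $Z\approx Z'$ implies that $Z-Z'$ is polynomially small in every $L^k$. Hence $\approx$ is preserved by sums, products, Lipschitz maps and conditional expectations.

Standard Gaussian bounds give $\|G\|_{\mathrm{op}}=O_\infty(1)$ and $\operatorname{tr}(G)/n\approx p/n$. They also give $P_{aa}=O_\infty(n)$ and $\psi_a,\psi_a'=O_\infty(n^{1/2})$ for $a=0$, and hence for every $a$. In particular $\chi_a=O_\infty(n^{-1/2})$.

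The estimator of Dicker (2014) is
$$\tilde s=\frac{(n+p+1)\|Y\|^2-\|X^{\mathrm T}Y\|^2}{n(n+1)}.$$
Given any error vector with $\|\varepsilon\|^2=nQ$, its mean is $Q$. The Gaussian Poincaré inequality in $X$ gives
$$E\{(\tilde s-Q)^2\mid\varepsilon\}\leqslant C(1+Q)^2/n.\tag{S1}$$
Under normal errors $\tilde s$ is a polynomial of degree four in Gaussian variables. Hypercontractivity and exchangeability then give
$$\tilde s-s_a=O_\infty(n^{-1/2}),\qquad s_a-s_b=O_\infty(n^{-1/2}).\tag{S2}$$

Finally, we record two formulae for integration by parts. Given $\theta_0$, use the independent Gaussian coordinates $(X,R_0)$, so that $R_a=R_0+X(\beta_0-\beta_a)$. Write $\partial_{ij}$ for the derivative in $X_{ij}$ and $\nabla$ for the gradient in $R_0$. Let $v\in\mathbb R^n$ and $w\in\mathbb R^p$ be polynomials in $(X,R_0)$ whose coefficients are bounded functions of $\theta_0,\ldots,\theta_k$. Then
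$$E(v^{\mathrm T}Xw)=E\Big\{\sum_{i,j}\partial_{ij}(v_iw_j)-\sum_{a=1}^k\lambda_a+k\lambda_{k+1}\Big\},\quad\lambda_a=(\xi_a^{\mathrm T}v)\,w^{\mathrm T}(\beta_0-\beta_a),\tag{S3}$$
$$E(\xi_0^{\mathrm T}v)=E\Big\{\operatorname{div}v-v^{\mathrm T}\Big(\sum_{a=1}^k\xi_a-k\xi_{k+1}\Big)\Big\}.\tag{S4}$$
The terms with index $a\leqslant k$ come from differentiating the likelihood of $\theta_a$ in the posterior density. The terms with index $k+1$ come from the $k$ normalizing constants.

### S2. *Concentration under a regular prior*

For priors with independent coordinates, versions of the relation $U/n\approx q$ below appear in Reeves & Pfister (2019) and Barbier et al. (2020).

**LEMMA 2.** *Along any sequence of regular priors on $\mathcal P_n$,*

(i) *$P_{ab}-U=O_2(n^{1/2})$ for $a\ne b$;*

(ii) *$U/n\approx q_a$ for every $a$.*

*Proof.* Apply the second-order Stein formula (Bellec & Zhang, 2021) to $u$, given $(\theta_0,X)$. Since $\operatorname{tr}H$ is a function of the data,
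$$E(u^{\mathrm T}Ku)\leqslant E(\xi_0^{\mathrm T}u-\operatorname{tr}H)^2=E(U/s_0)+E\|H\|_{\mathrm F}^2=O(n\log n).$$
Also $E\|K\|_{\mathrm F}^2=O(n\log n)$. Given the data, $P_{ab}$ has mean $U$ and variance $2u^{\mathrm T}Ku+\|K\|_{\mathrm F}^2$. This proves (i).

For (ii), let $d=\beta_1-\beta_2$ and $v=Xd=R_2-R_1$. By (i) and (S2), up to errors $O_2(n^{1/2})$, the quantity $\xi_a^{\mathrm T}v=s_2P_{a2}-s_1P_{a1}$ equals $-(n-s_0U)$ for $a=1$, equals $n-s_0U$ for $a=2$, and vanishes for $a\geqslant3$. For a bounded $w=w(\theta_0,\ldots,\theta_4)$, the divergence term in (S3) is $nd^{\mathrm T}w$. Therefore
$$E(v^{\mathrm T}Xw)=E(s_0U\,d^{\mathrm T}w)+O(n^{1/2+o(1)}).\tag{S5}$$

Take $w=(d^{\mathrm T}d')d'$ with $d'=\beta_3-\beta_4$. We have $v^{\mathrm T}Xd'=v^{\mathrm T}(R_4-R_3)=O_2(n^{1/2})$ and $\langle(d^{\mathrm T}d')^2\rangle=4\|S\|_{\mathrm F}^2$. Thus $E(U\|S\|_{\mathrm F}^2)\leqslant n^{1/2+o(1)}$, and by the Cauchy–Schwarz inequality
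$$E(U\|S\|_{\mathrm F})\leqslant n^{3/4+o(1)}.\tag{S6}$$
Next take $w=\phi d$, where $\phi=\phi(\theta_0,\theta_1,\theta_2)$ and $|\phi|\leqslant1$. Since $\|v\|^2=2s_0(n-s_0U)+O_2(n^{1/2})$, equation (S5) gives
$$E[\phi s_0\{2n-U(2s_0+\|d\|^2)\}]=O(n^{1/2+o(1)}).\tag{S7}$$

We now show that $U$ concentrates given $\theta_0$. Put $b_a=u^{\mathrm T}(\xi_a-u)$. With $\theta_0$ held fixed in the posterior averages,
$$\nabla U=2Hu,\qquad\tfrac12(\partial_{ij}U)_{ij}=u\langle(\beta_0-\beta_1)/s_1\rangle^{\mathrm T}-\langle b_1\xi_1(\beta_0-\beta_1)^{\mathrm T}\rangle .$$
Split $\xi_1$ as $u+(\xi_1-u)$. The Cauchy–Schwarz inequality gives
$$\|Ku\|^2\leqslant(u^{\mathrm T}Ku)\|K\|_{\mathrm F},\qquad\|\langle b_1(\beta_0-\beta_1)\rangle\|^2\leqslant(u^{\mathrm T}Ku)\|S\|_{\mathrm F},$$
$$\|\langle b_1(\xi_1-u)(\beta_0-\beta_1)^{\mathrm T}\rangle\|_{\mathrm F}^2\leqslant4L^2\langle|b_1b_2(\xi_1-u)^{\mathrm T}(\xi_2-u)|\rangle\leqslant4L^2(u^{\mathrm T}Ku)\|K\|_{\mathrm F}.$$
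The gradient of $U$ in $(X,R_0)$ therefore has norm at most
$$C\{U^{1/2}+(u^{\mathrm T}Ku)^{1/2}(\|K\|_{\mathrm F}+U\|S\|_{\mathrm F})^{1/2}\}.$$
By (S6), the expectation of this bound is at most $n^{7/8+o(1)}$. For a smooth function $F$ of a standard Gaussian vector, $E|F-EF|\leqslant CE\|\operatorname{grad}F\|$ (Pisier, 1986). Hence $U/n\approx\bar U/n$, where $\bar U=E(U\mid\theta_0)$.

Replace $U$ by $\bar U$ in (S7), and let $\phi$ be the sign of the resulting expression in braces. This yields
$$U/n\approx(s_0+\|d\|^2/2)^{-1}.\tag{S8}$$
The right side lies in a fixed compact subinterval of $(0,\infty)$. Let $\omega$ be a bounded Lipschitz function equal to $1/x$ on that interval, and put $\mu=\omega(U/n)-\langle s\rangle$. Then $\|d\|^2/2\approx\mu$.

Averaging over $(\theta_1,\theta_2)$ gives $\operatorname{tr}S\approx\mu$. Averaging over $\theta_2$ alone then gives $\|\beta_1-\langle\beta\rangle\|^2\approx\mu$, and the same holds with $\beta_0$ in place of $\beta_1$. But $\mu\approx\omega(\bar U/n)-s_0$, which is a function of $\theta_0$. Conditioning on $\theta_0$ shows that $r(\theta_0)\approx\mu\approx\|d\|^2/2$. Now (S8) gives (ii) for $a=0$, and exchangeability gives the other cases. ∎

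### S3. *Proof of Theorem 2*

In this section $\tau$ stands for $p/n$, and $s,q,\gamma,D$ without a subscript are evaluated at $\theta_0$. Let $e=\xi_1-\xi_2$, and define
$$\mathcal L=n^{-1}\sum_{i,j}\xi_{0i}(X^{\mathrm T}e)_j\partial_{ij}.$$

**LEMMA 3.** *For $g=s_1-s_2$ and for $g=\chi_1$,*
$$E[g\{q^{-2}\xi_0^{\mathrm T}De+n(s_1-s_2)\}]=E[q^{-2}\{sq\,e^{\mathrm T}\nabla g-\mathcal Lg\}]+o(1).$$

*Proof.* In both cases $g=O_\infty(n^{-1/2})$. If $Z=O_2(n^{1/2})$ and $c\approx c'$, Hölder's inequality gives
$$E(gZc)=E(gZc')+o(1).\tag{S9}$$
Lemma 2(i) allows $Z=\xi_0^{\mathrm T}e$ and $Z=\xi_3^{\mathrm T}e$. Let $c(\theta)$ be a Lipschitz function of $(s,q)$. Then $c(\theta_0)\approx c(\theta_3)$ by Lemma 2(ii) and (S2). Applying (S9) and then exchanging the labels 0 and 3, we obtain
$$E\{c(\theta_0)g\,\xi_3^{\mathrm T}e\}=E\{c(\theta_0)g\,\xi_0^{\mathrm T}e\}+o(1).\tag{S10}$$

Apply (S3) with $k=2$, $v=q^{-2}g\xi_0$ and $w=X^{\mathrm T}e/n$. Differentiating $e$ contributes
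$$n^{-1}q^{-2}g\,\xi_0^{\mathrm T}\{(R_1-R_0)/s_1-(R_2-R_0)/s_2\}=O_\infty(n^{-1/2}).$$
Hence
$$E(q^{-2}g\,\xi_0^{\mathrm T}Ge)=E[q^{-2}\{\mathcal Lg+g(\tau\xi_0^{\mathrm T}e+\Lambda/n)\}]+o(1),\tag{S11}$$
where
$$\Lambda=-P_{01}e^{\mathrm T}(R_1-R_0)-P_{02}e^{\mathrm T}(R_2-R_0)+2P_{03}e^{\mathrm T}(R_3-R_0).$$
We have $P_{01}-P_{02}=\xi_0^{\mathrm T}e$ and $e^{\mathrm T}(R_1+R_2)=s_1\psi_1-s_2\psi_2-(s_1-s_2)P_{12}$. Therefore, exactly,
$$\begin{aligned}\Lambda={}&\{s(P_{01}+P_{02}-2P_{03})-e^{\mathrm T}R_1\}\,\xi_0^{\mathrm T}e+2s_3P_{03}\,\xi_3^{\mathrm T}e\\&-P_{02}(s_1\psi_1-s_2\psi_2)+P_{02}P_{12}(s_1-s_2).\end{aligned}$$
The five variables $\xi_0^{\mathrm T}e$, $\xi_3^{\mathrm T}e$, $\psi_1$, $\psi_2$ and $n(s_1-s_2)$ are $O_2(n^{1/2})$. In their coefficients, $P_{ab}/n\approx q$ for $a\neq b$, and $e^{\mathrm T}R_1/n\approx1-sq$. By (S9) and (S10), we may replace $\Lambda/n$ in (S11) by
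$$(3sq-1)\xi_0^{\mathrm T}e-sq(\psi_1-\psi_2)+q^2n(s_1-s_2).$$

Next apply (S4) with $k=2$ and $v=(s/q)ge$. Here $\operatorname{div}e=n/s_1-n/s_2$ and $e^{\mathrm T}(\xi_1+\xi_2)=P_{11}-P_{22}$. With (S10) this gives
$$E\{(s/q)g(\psi_1-\psi_2)\}=E\{(s/q)(g\,\xi_0^{\mathrm T}e+e^{\mathrm T}\nabla g)\}+o(1).$$
Use this to eliminate $\psi_1-\psi_2$ from (S11). The coefficient of $q^{-2}g\,\xi_0^{\mathrm T}e$ becomes $\tau-1+2sq=\gamma$, and rearranging proves the lemma. ∎

Let $F=s_1$ or $F=\chi_1$. Formula (S4) with $k=1$ and $v=q^{-2}FD\xi_0$ gives
$$nE(\chi_0F)=E\{q^{-2}\xi_0^{\mathrm T}D(\nabla F-Fe)\}.\tag{S12}$$
For $F=s_1$, symmetrize in the labels 1 and 2 and use Lemma 3 with $g=s_1-s_2$:
$$nE(\chi_0s_1)=-\tfrac12E\{(s_1-s_2)q^{-2}\xi_0^{\mathrm T}De\}=\tfrac n2E(s_1-s_2)^2+o(1)=B(\Pi)+o(1).$$
Since $E(\chi_0\mid\theta_0)=0$, it follows that $nE\{\chi_1(s_1-s_2)\}=-B(\Pi)+o(1)$. Now take $F=\chi_1$ in (S12) and $g=\chi_1$ in Lemma 3. We obtain
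$$nE(\langle\chi\rangle^2)+B(\Pi)=E(q^{-2}T)+o(1),\qquad T=(D\xi_0-sq\,e)^{\mathrm T}\nabla\chi_1+\mathcal L\chi_1.\tag{S13}$$

It remains to evaluate $E(q^{-2}T)$. Direct differentiation gives
$$\nabla\chi_1=\frac{2D_1\xi_1}{ns_1q_1^2},\qquad\mathcal L\xi_1=\frac{e^{\mathrm T}(R_1-R_0)}{ns_1}\xi_0,\qquad\mathcal LG=\frac{\xi_0e^{\mathrm T}G+Ge\xi_0^{\mathrm T}}n .$$
The trace term in $\chi_1$ contributes $O_\infty(1/n)$ to $\mathcal L\chi_1$. Thus
$$T\approx\frac2{nsq^2}\{\xi_0^{\mathrm T}D^2\xi_1-sq\,e^{\mathrm T}D\xi_1+(1-sq)\xi_0^{\mathrm T}D\xi_1-sq\,e^{\mathrm T}G\xi_1\}.$$
Put $M_j=\xi_0^{\mathrm T}G^j\xi_1/n$. Since $D+G=\gamma I_n$, $M_0\approx q$ and $s\,e^{\mathrm T}\xi_1/n\approx1-sq$,
$$T\approx\frac2{sq^2}\{\gamma^2q-2\gamma M_1+M_2-(1-sq)M_1\}.\tag{S14}$$

Let $\phi$ be a Lipschitz function of $(s,q)$, and let $j\in\{0,1\}$. Apply (S3) with $k=1$, $v=\phi\xi_0$ and $w=X^{\mathrm T}G^j\xi_1/n^2$. The left side is $E(\phi M_{j+1})$. The divergence term is
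$$\phi\{\tau M_j+jM_0\operatorname{tr}(G)/n\}+O_\infty(1/n).$$
The remaining terms satisfy
$$\lambda_2-\lambda_1\approx-\phi q\,\xi_1^{\mathrm T}G^j(R_1-R_2)/n\approx-\phi q(\tau^j-s\,\xi_1^{\mathrm T}G^j\xi_2/n).$$
In the last term, exchange the labels 0 and 2 as in (S10). This gives
$$E(\phi M_1)=E\{\phi(\tau-1+sq)q\}+o(1),\qquad E(\phi M_2)=E\{\phi(\tau+sq)M_1\}+o(1).$$
Under the expectation, the second relation reduces the braces in (S14) to $\gamma^2q-\gamma M_1$. The first reduces this to $\gamma sq^2$. Hence $E(q^{-2}T)=E(2\gamma/q^2)+o(1)$. Finally $2\gamma/q^2=2s^2+\Gamma\{s,r(\theta_0)\}$, so (S13) is (3). ∎

### S4. *Comparison with the minimax prediction risk*

**LEMMA 4.** *Suppose that Assumptions 1–4 hold. Let $s_n\to\sigma_0^2$ and $\Omega_n=\Theta_n^+\times[\sigma_1^2,s_n]$. For every sequence of regular priors on $\mathcal P_n$ and every $\epsilon>0$,*
$$\Pi\{\theta\in\Omega_n:r(\theta)>m+\epsilon\}\to0 .$$

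*Proof.* Suppose that the conclusion fails. By Assumption 4 and a diagonal argument, there is $t_0\in(0,\epsilon/4)$ with $\limsup m_n(\sigma_0^2+t_0)<m+\epsilon/4$. Fix $\eta>0$. Along a subsequence, there is $a\in[\sigma_1^2,\sigma_0^2]$ such that
$$A=\{\theta\in\Omega_n:r(\theta)>m+\epsilon,\ a\leqslant s\leqslant a+\eta\}$$
has prior mass bounded away from zero.

Let $\Pi^A$ be $\Pi$ conditioned on $A$. Its posterior mean of $\xi$ is $u_A=\langle\xi1_A\rangle/\langle1_A\rangle$. The Cauchy–Schwarz inequality gives $\langle1_A\rangle\|u_A-u\|^2\leqslant\|K\|_{\mathrm{op}}$, so $E(\|u_A-u\|^2\mid\theta_0\in A)=o(n)$. By Lemmas 1 and 2, for all $t\geqslant0$,
$$J(\Pi^A_t)/n\leqslant J(\Pi^A)/n=E(q_0\mid\theta_0\in A)+o(1)\leqslant(a+m+\epsilon)^{-1}+o(1).$$

Let $\Pi'$ be the law of $(\beta',a)$, where $\theta\sim\Pi^A$ and $\beta'$ is a point of a finite net of $\Theta_n$ within $2\delta_n$ of $\beta$. The Bayes risk for $\beta$ under $\Pi_t'$ is at most $m_n(a+t)$. For those $t\leqslant t_0$ at which $\Pi_t'$ is regular, Lemma 2 and Jensen's inequality give
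$$J(\Pi_t')/n\geqslant\{a+t+m_n(a+t)\}^{-1}+o(1)\geqslant(a+m+\epsilon/2)^{-1}+o(1).$$
This is uniform in $t$, because Lemma 2 holds along every sequence. The other values of $t$ form a set of measure $o(1)$. Therefore
$$\liminf\frac1n\int_0^{t_0}\{J(\Pi_t')-J(\Pi_t^A)\}\,\mathrm dt\geqslant\frac{t_0\epsilon}{2(\sigma_0^2+m+\epsilon)^2}.$$
By Lemma 1(i), the integral is twice the increment of $h(\Pi_t')-h(\Pi_t^A)$ over $[0,t_0]$. By Lemma 1(ii), it is at most $Cn(\delta_n+\eta)$. This is a contradiction for small $\eta$. ∎

### S5. *Proof of Theorem 1*

*Step 1: upper bound for normal errors.* Consider $\beta\in\bigcup_j\Theta_{nj}^+$ and $\sigma_1^2\leqslant s\leqslant\sigma_0^2+4n^{-1/4}$. Put
$$\Gamma_\beta=\min\{\Gamma(\sigma_0^2,m^{(j)}):\beta\in\Theta_{nj}^+\}.$$
Take any sequence of finitely supported priors $\Pi$ on this set. By Lemma 1, choose $t\leqslant2L/\log n$ such that $\Pi_t$ is regular. Data under $\Pi_t$ arise from data under $\Pi$ by adding independent noise, so $B(\Pi)\leqslant B(\Pi_t)$.

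The function $\Gamma$ increases in its first argument, and $\Gamma(\sigma_0^2,\cdot)$ increases on $[0,m^{(j)}]$ by Remark 2. Theorem 2 and Lemma 4 therefore give
$$B(\Pi)\leqslant E(2s^2+\Gamma_\beta)+o(1).$$
By the minimax theorem there is an estimator $\hat s$ such that, uniformly on this parameter set,
$$nE_\theta(\hat s-s)^2\leqslant2s^2+\Gamma_\beta+o(1).\tag{S15}$$
Project $\hat s$ onto $[\tilde s-n^{-7/16},\tilde s+n^{-7/16}]$. The projection reduces the error when this interval contains $s$. Otherwise the new error is at most $2|\tilde s-s|$. By (S2), the bound (S15) still holds.

*Step 2: upper bound for general errors.* We use a randomization in the spirit of the convolution theorem of Hájek (1970). Independently draw a Haar orthogonal $n\times n$ matrix $O$, a vector $z\sim N(0,I_n)$, and a variable $W$ uniform on $[n^{-1/8},2n^{-1/8}]$. Define
$$\hat\sigma^2=\hat s\{OX,\,O(Y+Wz)\}-W^2 .$$
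Let $Q=\|\varepsilon\|^2/n$, $c=\varepsilon^{\mathrm T}z/n$ and $N=\|z\|^2/n$. The new error vector has mean square $Q'=Q+2Wc+W^2N$. Put
$$Z_1=n^{1/2}(\hat s-Q'),\qquad Z_2=n^{1/2}(Q-\sigma^2).$$
Then $n^{1/2}(\hat\sigma^2-\sigma^2)-Z_1-Z_2\to0$ in $L^2$. All estimates in this step are uniform in $\beta$ and $F\in\mathcal F_\kappa$.

Given $(\varepsilon,z,W)$, the matrix $OX$ is standard Gaussian. The new error vector is independent of it and is uniform on the sphere of squared radius $nQ'$. The conditional law of $Z_1$ thus depends only on $(\beta,Q')$. By (S1) and the projection in Step 1, its second moment is at most $Cn^{1/8}(1+Q')^2$.

Let $\mathrm{TV}$ be the total variation distance between the law of $Q'$ given $(\varepsilon,z)$ and the law of $\sigma^2+W^2$. We can write
$$Q'=Q-c^2/N+(N^{1/2}W+cN^{-1/2})^2 .$$
The variable $W$ is uniform, and the density of $W^2$ has total variation $O(n^{1/4})$. Hence
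$$\mathrm{TV}\leqslant\min\{1,\,Cn^{1/4}(|Q-\sigma^2|+|c|+|N-1|)\}.$$
Each of $Q-\sigma^2$, $c$ and $N-1$ has second moment $O(1/n)$, so $E\{(1+Q+N)^2\,\mathrm{TV}\}=O(n^{-1/4})$.

Let $a_j$ be the $j$th moment that $Z_1$ would have if $Q'$ were distributed as $\sigma^2+W^2$. It depends on $(\beta,\sigma^2)$ but not otherwise on $F$. For $j=1,2$,
$$|E(Z_1^j\mid\varepsilon,z)-a_j|\leqslant Cn^{j/16}(1+Q+N)^j\,\mathrm{TV}.$$
Consequently $E(Z_1^2)=a_2+O(n^{-1/8})$. The variable $Z_2$ is a function of $\varepsilon$ with mean zero and bounded variance, so the Cauchy–Schwarz inequality gives $E(Z_1Z_2)=O(n^{-1/16})$. Thus
$$E(Z_1+Z_2)^2=a_2+\operatorname{var}(\varepsilon_1^2)+o(1).\tag{S16}$$

If $F=N(0,\sigma^2)$, then given $W$ the transformed data follow the normal model with $s=\sigma^2+W^2$. Comparing (S15) with (S16) in this case gives $a_2\leqslant\Gamma_\beta+o(1)$. Inserting this bound into (S16) for general $F$ proves part (ii), and hence the upper bound in (2). Averaging over $(O,z,W)$ removes the randomization without increasing the risk.

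*Step 3: lower bound for normal errors.* Let $\ell_n=2L/\log n$ and $s_n=\sigma_0^2-4\ell_n$. Draw $\beta^*$ from a prior on $\Theta_n$ whose Bayes risk for $\beta$ at error variance $s_n$ is at least $m_n(s_n)-1/n$.

Independently draw $\rho_1$ and $\rho_2$ from the density $k(x)\propto\{(x-1)(2-x)\}_+^6$, and draw $v$ uniformly from the unit sphere. Let $\Pi$ be the law of $(\beta,s)$, where
$$\beta=\beta^*+\zeta,\qquad\zeta=\delta_n(\rho_1/2)^{1/2}v,\qquad s=s_n+\ell_n\rho_2+t_n,$$
and $t_n\in[0,\ell_n]$ is chosen by Lemma 1 to make $\Pi$ regular. For large $n$, this prior is supported in $\Theta_n^+\times[\sigma_1^2,\sigma_0^2-\ell_n]$.

If $(\zeta,s)$ is revealed, estimating $\beta$ amounts to estimating $\beta^*$ at an error variance of at least $s_n$. Hence $E\{r(\theta)\}\geqslant m+o(1)$. Since $r$ is bounded, Lemma 4 then implies that $r(\theta)\to m$ in $L^1$. The right side of (3) therefore tends to $2\sigma_0^4+\Gamma(\sigma_0^2,m)$.

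It remains to show that $nE(\langle\chi\rangle^2)\to0$. The likelihood $f_\theta$ satisfies
$$\psi=2\,\partial_sf_\theta/f_\theta,\qquad\psi'=n^{-1}\Delta_\beta f_\theta/f_\theta .$$
On functions of $\varrho=\|\zeta\|^2$, the Laplacian is $4\varrho\,\partial_\varrho^2+2p\,\partial_\varrho$. Integration by parts against the densities of $s$ and $\zeta$ gives
$$\langle\psi\rangle=-\frac2{\ell_n}\Big\langle\frac{k'}k(\rho_2)\Big\rangle,\qquad\langle\psi'\rangle=\frac2{n\delta_n^2}\Big\langle\frac{4(xk)''-2pk'}k(\rho_1)\Big\rangle .$$
Their $L^2$ norms are $O(\log n)$ and $O(\delta_n^{-2})$. Both are $o(n^{1/2})$, the second by Assumption 3.

Now $n\chi=q^{-2}\gamma\psi-q^{-2}\psi'$. By Lemma 2 and (S2), $q^{-2}\gamma\approx\langle q^{-2}\gamma\rangle$ and $q^{-2}\approx\langle q^{-2}\rangle$. Since $\psi$ and $\psi'$ are $O_\infty(n^{1/2})$, it follows that $\|n\langle\chi\rangle\|_{L^2}=o(n^{1/2})$. Theorem 2 gives
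$$B(\Pi)\to2\sigma_0^4+\Gamma(\sigma_0^2,m).\tag{S17}$$
This proves the lower bound for $\kappa=3$, using only normal errors.

*Step 4: lower bound for $\kappa>3$.* Fix $\epsilon\in(0,1/2)$. Independently of the prior in Step 3, draw $\rho_3$ from $k$ and put
$$\nu=(\kappa-3)\sigma_0^4(1-\epsilon\rho_3)/\log^2n .$$
To each $N(0,s)$ error add an independent symmetric variable that equals $\pm\log n$ with total probability $\nu/\log^2n$, and zero otherwise. For large $n$ the error variance is $\sigma^2=s+\nu\leqslant\sigma_0^2$, and it tends to $\sigma_0^2$. Moreover,
$$E(\varepsilon_1^4)-3\sigma^4\leqslant\nu\log^2n\leqslant(1-\epsilon)(\kappa-3)\sigma_0^4\leqslant(\kappa-3)\sigma^4 .$$
The error distribution thus belongs to $\mathcal F_\kappa$.

Reveal the added variables, which can only lower the Bayes risk. The parameters $\theta$ and $\nu$ are then independent a posteriori. The normalized Bayes risk for $s+\nu$ is therefore $B(\Pi)$ plus the normalized Bayes risk for $\nu$ in a binomial experiment. By the van Trees inequality (Gill & Levit, 1995), the latter is at least
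$$\frac{n}{nE[\{\nu(\log^2n-\nu)\}^{-1}]+O(\log^4n)}\geqslant(1-2\epsilon)(\kappa-3)\sigma_0^4+o(1).$$
Add (S17) and let $\epsilon\to0$. This completes the proof of (2). ∎

### S6. *Proof of Corollary 1*

Suppose first that the entries of $p^{1/2}\beta$ are independent with law $\pi$, and that $s$ is known. The mutual information between $\beta$ and $Y$ given $X$, divided by $n$, tends to $\min_{x\geqslant0}\Phi(s,x)$ (Barbier & Macris, 2019; see also Reeves & Pfister, 2019). Thus $h/n$ tends to
$$h^*(s)=\min_{x\geqslant0}\Phi(s,x)+\tfrac12\log s+\text{constant}.$$
Couple this prior with the uniform prior on $\Theta_n$ by matching ranks, breaking ties at random. The expected squared distance tends to zero. By Lemma 1(ii), $h/n$ has the same limit under the uniform prior.

Let $\mathcal M(x)$ be the Bayes risk for $b\sim\pi$ observed with independent $N\{0,\tau(s+x)\}$ noise. The derivative of $I_\pi$ is half the Bayes risk, so
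$$\partial_x\Phi=\{x-\mathcal M(x)\}/\{2(s+x)^2\}.$$
Every minimizer therefore satisfies $x=\mathcal M(x)$. Uniqueness and the envelope theorem show that $h^*$ is differentiable at $\sigma_0^2$, with derivative $1/\{2(\sigma_0^2+m_\pi)\}$.

Under the uniform prior, $h$ is concave in $s$ with derivative $J/2$, by Lemma 1(i). Hence $J/n\to1/(\sigma_0^2+m_\pi)$ along every sequence $s_n\to\sigma_0^2$. The posterior mean has constant risk on $\Theta_n$ by symmetry, so it is minimax and $r=m_n(s_n)$. Lemma 2(ii) now gives $m_n(s_n)\to m_\pi$ whenever the prior is regular at $s_n$. By Lemma 1(i), any sequence tending to $\sigma_0^2$ lies between two such sequences. Monotonicity of $m_n$ then gives Assumption 4.

Finally, the posterior mean of $b$ is bounded, so it is strictly better than the best multiple of the observation. Thus
$$m_\pi<[\rho^{-1}+\{\tau(\sigma_0^2+m_\pi)\}^{-1}]^{-1}.$$
The right side is a concave function of $m_\pi$ and is positive at zero. It follows that $m_\pi$ is strictly below the solution of (4), and Remark 2 gives the last assertion. ∎
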